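# On the Memory Needed to Break Substitution Ciphers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $N^{o(1)}$, how much text is needed to break a substitution cipher on a random digram alphabet with $N$ letters when the attacker reads the ciphertext once and remembers $B$ bits. For $\ln^4N\le B\le N$ and unlimited computing time, decoding $K$ letters takes a text of length $(N^2/B)(1+K/B)$. If the text is shorter than $N^{2-\epsilon}/B$, the attacker cannot even tell it from a uniformly random string. The lower bounds use no complexity assumption.

## 1 Introduction

### 1.1 Cryptographic Background

A substitution cipher renames the $N$ letters of an alphabet by a secret permutation. It is usually broken by counting the letters or digrams of the ciphertext and comparing the counts with the known frequencies of the language [3].

Wertheimer [14] introduced random alphabets to explain why digrams work so much better than single letters. For independent letters with random frequencies, he showed that sorting the letter counts finds the whole key only when the text length reaches order $N^5$. For a random digram table, he showed that the Gibbs measure of the expected score gives the true key non-vanishing mass at length $O(N\ln N)$. This is the order of Shannon's unicity distance [11].

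The comparison leaves out one resource. As observed in [14, §5.1], the attack needs only the counts and can discard the text. But the first method keeps $N$ counters, while the second keeps an $N\times N$ table. We ask how much the codebreaker really has to remember.

### 1.2 A Brief Summary of Main Results

We work in the digram model of [14], with an attacker who reads the text once and has $B$ bits of memory. There are three questions.

1. Does the advantage of digrams survive when $B$ is very small?
2. How much text is needed to decode a single letter?
3. How quickly can further letters be decoded?

Theorem 1.2 answers all three. For $\ln^4N\le B\le N$ it gives the following lengths, up to factors $N^{o(1)}$.

| Task | Length of text |
|---|---|
| Decode one letter, or any $K\le B$ letters | $N^2/B$ |
| Decode $K\ge B$ letters | $KN^2/B^2$ |
| Recover the whole key | $N^3/B^2$ |

The answer to question 1 is yes: about $\ln^4N$ bits suffice to recover the key from fewer than $N^3$ symbols. On the other hand, a text of length $N^{1+o(1)}$ is of no use to an attacker who has fewer than $N^{1-\epsilon}$ bits. The first letter costs essentially as much as the first $B$ letters.

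Section 2 collects properties of random alphabets, and Section 3 describes the attack. Section 4 shows that a key which scores unusually well on a digram statistic can almost always be partly guessed. Section 5 uses this to prove the lower bounds.

### 1.3 Attacks with Bounded Memory

Let $\xi_{ab}$, for $a,b\in[N]$, be independent and uniform on $[0,1]$, and put
$$p_{ab}=\frac{\xi_{ab}}{\sum_{b'}\xi_{ab'}}.$$
We call this table the *alphabet*. The plaintext $s_1\cdots s_n$ is the stationary Markov chain with these transition probabilities. The key $\sigma\in S_N$ is uniform and independent, and the ciphertext is $c_t=\sigma^{-1}(s_t)$. We write $\sigma_i$ for $\sigma(i)$. For a fixed alphabet, $\mathbb P$ denotes the law of the key and the ciphertext, and $\mathbb Q$ denotes the uniform law on strings.

**Definition 1.1.** A *$B$-bit attack* has states $v_t\in\{0,1\}^B$, where $B\ge1$, $v_0$ is fixed, and $v_t$ is a function of $(t,v_{t-1},c_t)$. At step $t$ it may also print a list of *guesses* $(i,a)$ determined by $(t,v_{t-1},c_t)$. On no input does it print two guesses with the same $i$. A guess is *correct* if $\sigma_i=a$. A *$B$-bit event* is a set of strings of the form $\{v_n\in\mathcal V\}$ for some such attack and some set $\mathcal V$ of states.

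The functions in this definition may depend on the alphabet in any way. Thus computation and access to the frequency table are free, but printed guesses cannot be read back. Our lower bounds extend to randomized attacks by fixing their coins.

Let $n^*(B,K)$ be the least $n$ for which some $B$-bit attack, with probability at least $1/2$, prints exactly $K$ guesses and all of them are correct.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds for every $\epsilon>0$. With probability tending to $1$ as $N\to\infty$, the random alphabet satisfies*
$$N^{-\epsilon}\,\frac{N^2}{B}\Big(1+\frac KB\Big)\ \le\ n^*(B,K)\ \le\ C\ln^5N\,\frac{N^2}{B}\Big(1+\frac KB\Big)$$
*for all integers $\ln^4N\le B\le N$ and $1\le K\le N$.*

### 1.4 Earlier Work

Security against attackers with bounded storage goes back to Maurer [8], and strong memory–sample lower bounds for learning go back to Raz [10]. Garg, Hastings, Pabbaraju and Sharan [6] give recent bounds for planted structures. We know of no earlier memory lower bound for the present problem. The two closest results concern independent samples.

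Diakonikolas, Gouleakis, Kane and Rao [4] show that testing uniformity on $N^2$ points requires $nB=\Omega(N^2)$. Their hard distribution hides order $N^2$ independent signs. Here the table is public and only a permutation is hidden.

Garg, Kothari and Raz [7] treat Goldreich's generator, using the fact that a small memory leaves the secret with high min-entropy. That fact alone cannot give our threshold. A memory of $B$ bits could hold $k\approx B/\ln N$ letters of the key, and the $k^2$ digrams among them would expose the ciphertext after about $N^2/k^2$ symbols. For texts of nearly linear length, such an argument therefore stops near $B=\sqrt N$. To reach $B=N^{1-\epsilon}$ we show that the attacker cannot get into these informative states. A related idea sharpens the bound in [4] by a logarithmic factor.

We borrow four other ideas. Keeping only the samples that fall in a small set of variables is the algorithm of [7]. Viewing a step of a bounded-memory algorithm as a linear statistic of the source is in the spirit of [12]. The subsampling in Section 4.3 is Maurey's empirical method [9]. Cutting a long computation into short windows is due to Borodin and Cook [2].

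## 2 The Random Model

Throughout, $L=\ln N$ and $N$ is large. The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le CL^Cy$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Put $X_{ab}=Np_{ab}-1$, so that every row of $X$ sums to zero. Let $\mathcal G$ consist of the constant function $1$ and the $N$ functions $b\mapsto Np_{ab}$. Each $g\in\mathcal G$ has average $1$.

**Definition 2.1.** The alphabet is *typical* if

1. $\big|\frac2N\sum_b\xi_{ab}-1\big|\le C_0\sqrt{L/N}$ for all $a$;
2. $\|X_{A\times A'}\|^2\le C_0L(|A|+|A'|)$ for every submatrix $X_{A\times A'}$;
3. $|\sum_ag(a)X_{ab}|\le C_0\sqrt{NL}$ and $|\sum_ag(a)X_{aa}|\le C_0\sqrt{NL}$ for all $g\in\mathcal G$ and all $b$.

**Lemma 2.2.** *For a suitable absolute constant $C_0$, the alphabet is typical with probability tending to $1$.*

*Proof.* Let $r_a=\frac1N\sum_b(2\xi_{ab}-1)$. By Hoeffding's inequality, $\max_a|r_a|\le2\sqrt{L/N}$ with high probability, which gives property 1. We have
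$$X_{ab}=\frac{(2\xi_{ab}-1)-r_a}{1+r_a}.$$

A $d\times d'$ matrix with independent centered entries bounded by $1$ has norm at most $C(\sqrt d+\sqrt{d'}+x)$, except with probability $2e^{-x^2}$ [13, Theorem 4.4.5]. Apply this to the submatrices of $(2\xi_{ab}-1)$ with $x^2=2(d+d')L$, and take a union bound. The terms $r_a$ add at most $2\sqrt{dd'L/N}\le2\sqrt{dL}$ to the norm. This gives property 2.

Now condition on $\max_a|r_a|\le2\sqrt{L/N}$. The rows of $X$ remain independent, their entries are bounded, and each entry has mean zero by exchangeability within its row. Condition also on the row that defines $g$, if there is one. Hoeffding's inequality and a union bound give property 3. ■

For a typical alphabet, property 1 gives $-1\le X_{ab}\le2$ and $0\le g\le3$. Property 3 says that every two-step transition probability is $(1+o(1))/N$. The same then holds for every stationary probability.

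Let $\mathcal Z$ be the set of matrices $\operatorname{diag}(g)X$, for $g\in\mathcal G$, together with their transposes. Every $Z\in\mathcal Z$ satisfies property 2 with constant $9C_0$, and
$$|Z_{ab}|\le6,\qquad \|Z\|\lesssim\sqrt N,\qquad|\operatorname{tr}Z|\lesssim\sqrt N,\qquad\Big|\sum_bZ_{ab}\Big|\lesssim\sqrt N. \tag{1}$$

**Remark.** Property 3 fails for a symmetric table $\xi$, and so does our indistinguishability result. In that case $\mathbb P(c_{t+2}=c_t)\sim4/(3N)$, which a single counter detects.

## 3 A Digram Attack with Small Memory

The attack works on a few cipher letters at a time and ignores all other digrams. Its last step is an exhaustive search, and we make no claim about its running time.

**Theorem 3.1.** *With probability tending to $1$ over the alphabet, the following holds for all $L^4\le B\le N$ and $1\le K\le N$. Some $B$-bit attack prints $(1,\sigma_1),\dots,(K,\sigma_K)$ and nothing else, with probability at least $1-1/N$, after reading at most $CL^5(N^2/B)(1+K/B)$ symbols.*

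*Proof.* Put $W=2\xi$, $k=\lfloor B/(C_1L^2)\rfloor$ and $\ell=\lceil C_2N^2L/k\rceil$. Here $C_2$ is a large constant, and $C_1$ is large in terms of $C_2$. Cover $[N]$ by consecutive intervals of $k$ letters, allowing the last to overlap its predecessor. The attack treats the first $\lceil K/k\rceil$ intervals in turn.

For an interval $T$, read the next $3\ell$ symbols as $\ell$ triples. Store the last two letters of a triple if both lie in $T$. Give up if more than $4\ell k^2/N^2=O(C_2kL)$ digrams arrive, so that $B$ bits suffice. Then find the injection $w:T\to[N]$ that maximizes
$$H(w)=\frac{N^2}{\ell}\sum_{(i,j)\text{ stored}}W_{w_iw_j}-\frac12\sum_{i,j\in T}W_{w_iw_j}^2,$$
and print $(i,w_i)$ for the letters $i\le K$ of $T$ not covered by earlier intervals. The total length $3\ell\lceil K/k\rceil$ is as claimed.

Suppose that the alphabet is typical. Given the key and the earlier triples, a triple ends in $(i,j)$ with probability $(1+o(1))W_{\sigma_i\sigma_j}/N^2$. A Chernoff bound therefore shows that we give up with probability at most $e^{-kL/C}$.

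Fix $\sigma$ and an injection $w$ that differs from it at $d\ge1$ letters of $T$. There are at most $N^{2d}$ such injections. Put
$$\delta(w)=\sum_{i,j\in T}\big(W_{\sigma_i\sigma_j}-W_{w_iw_j}\big)^2.$$
Between $dk$ and $2dk$ of the terms involve two distinct entries of $W$, and the others vanish. Each entry appears in at most two terms, so at least $dk/3$ of the nonzero terms are mutually independent. Each has mean $2/3$. Hence $\delta(w)\ge dk/9$, except with probability $e^{-dk/C}$ over the alphabet.

For a typical alphabet, subtracting the conditional mean of each triple's contribution gives
$$H(\sigma)-H(w)=\tfrac12\delta(w)+o(dk)+\frac{N^2}{\ell}M.$$
Here $M$ is a martingale with increments bounded by $4$ and total conditional variance at most $\nu=C\ell dk/N^2$. Freedman's inequality [5] gives $\mathbb P(M\le-x)\le\exp(-x^2/(2\nu+8x))$. For $x=\ell dk/(20N^2)$ and large $C_2$, this is at most $N^{-7d}$. Outside these exceptional events, $H(\sigma)>H(w)$.

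Sum over $w$, $d$ and $T$, using $k\ge L^2/C$. The probability that the alphabet is typical and some interval fails is at most $N^{-3}$. Markov's inequality, a union bound over $B$, and Lemma 2.2 finish the proof. ■

## 4 High Scoring Keys

From now on the alphabet is typical. We fix $0<\gamma<1/20$ and take $N$ large in terms of $\gamma$.

A *partial key* of size $r$ is an injection from $r$ cipher letters into $[N]$, viewed as a set of pairs. There are at most $N^{2r}$ of them, and each satisfies
$$N^{-r}\le\mathbb P(w\subset\sigma)\le(e/N)^r. \tag{2}$$

A real $N\times N$ matrix $\phi$, with rows $\phi_i$, assigns a score to each cipher digram. For $g\in\mathcal G$ put
$$F_g=\sum_{i,j}g(\sigma_i)X_{\sigma_i\sigma_j}\phi_{ij},\qquad V_g=\sum_ig(\sigma_i)\|\phi_i\|^2.$$

**Definition 4.1.** The key $\sigma$ is *$\Lambda$-good* for $\phi$ if $F_g^2\le\Lambda V_g$ for all $g\in\mathcal G$.

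The main result of this section says that, apart from a very small set of keys, a key can fail to be good only if part of it appears on a short list determined by $\phi$.

**Theorem 4.2.** *For every matrix $\phi$ and every $q\ge L^2$ there are lists $\mathcal L_r$, for $r\ge N^\gamma$, each containing at most $N^{(1-3\gamma)r}$ partial keys of size $r$, such that all but a fraction $e^{-q/2}$ of the keys $\sigma$ have the following property. If $k\ge1$ and $\sigma$ is not $kqN^{9\gamma}$-good for $\phi$, then $\sigma$ extends a member of $\mathcal L_r$ for some $r$ with*
$$kN^\gamma\le r\le qL.$$

The proof relies on three lemmas. In this section, *almost all keys* means all but a fraction $N^Ce^{-q}$. This fraction is at most $e^{-q/2}$.

### 4.1 Trimmed Sums

Let $\tau$ be a uniform bijection between two sets of size $d$. Let $y(i,a)$ be real numbers, and suppose that
$$\mu=\frac1d\sum_{i,a}y(i,a),\qquad \frac1d\sum_{i,a}y(i,a)^2\le\nu.$$
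The Bernstein inequality of Bercu, Delyon and Rio [1, Theorem 4.3] gives
$$\Big|\sum_iy(i,\tau_i)-\mu\Big|\le C\big(\sqrt{q\nu}+q\max|y|\big) \tag{3}$$
except with probability $4e^{-q}$.

**Lemma 4.3.** *Except with probability $8e^{-q}$, there is a set $I$ with $|I|\le Cq$ such that*
$$\Big|\sum_{i\notin I}y(i,\tau_i)-\mu\Big|\le C\sqrt{q\nu}.$$

*Proof.* Call an entry large if $|y(i,a)|>\sqrt{\nu/q}$, and let $I$ be the set of $i$ for which $y(i,\tau_i)$ is large. There are at most $qd$ large entries, so (3) applied to their indicators gives $|I|\le Cq$. Replacing the large entries by zero changes $\mu$ by at most $\sqrt{q\nu}$. Now apply (3) to the truncated array. ■

For a product array $y(i,a)=\beta_iu(a)$, the terms in $I$ are controlled by Cauchy–Schwarz. Thus, if $\bar u$ is the average of $u$, almost all keys satisfy
$$\Big|\sum_i\beta_iu(\sigma_i)-\bar u\sum_i\beta_i\Big|\le C\sqrt q\,\|\beta\|\max|u|. \tag{4}$$

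### 4.2 Reduction to Few Letters

Call a matrix $\theta$ *normalized* if its rows have norm at most $1$. The *normalization* of a matrix divides each nonzero row by its norm. Put $h=qL^3$. For normalized $\theta$, define the following functions of the key:
$$\Delta(\theta)=\max\sum_{i\in I}\Big(\sum_{j=1}^N\theta_{ij}Z_{\sigma_i\sigma_j}\Big)^2,\qquad\Gamma(\theta)=\max\sum_{i\in I}\Big(\sum_{j\in J}\theta_{ij}Z_{\sigma_i\sigma_j}\Big)^2.$$
The maxima run over $Z\in\mathcal Z$, $|I|\le qL$ and $|J|\le h$. We first reduce to few rows, and then to few columns.

**Lemma 4.4.** *There is a set $\Theta$ of $O(L)$ normalized matrices, depending only on $\phi$ and $q$, such that almost all keys satisfy*
$$F_g^2\lesssim\Big(q+\max_{\theta\in\Theta}\Delta(\theta)\Big)V_g\qquad\text{for all }g\in\mathcal G.$$

*Proof.* By a union bound we may fix $g$. Put $Y=\operatorname{diag}(g)X$. We first prove the bound with $\|\phi\|_F^2$ in place of $V_g$.

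By (1) and (4), the diagonal of $\phi$ contributes $\lesssim\sqrt q\,\|\phi\|_F$ to $|F_g|$. Next choose $O(L)$ sets $D$ of size $\lfloor N/2\rfloor$ such that every pair $i\ne j$ lies in some $D\times D^c$. Random sets have this property. The off-diagonal part of $\phi$ splits into $O(L)$ pieces with disjoint supports, so we may assume that $\phi$ is supported on one set $D\times D^c$. Let $A=\sigma(D)$.

Condition on the restriction of $\sigma$ to $D^c$, and apply Lemma 4.3 to
$$y(i,a)=\sum_j\phi_{ij}Y_{a\sigma_j},\qquad i\in D,\ a\in A.$$
Since $\sum_ay(i,a)^2\le\|Y\|^2\|\phi_i\|^2$, we may take $\nu\lesssim\|\phi\|_F^2$. The trimmed terms contribute at most $\|\phi\|_F\Delta(\theta)^{1/2}$, where $\theta$ is the normalization of $\phi$. The mean equals $\sum_{j\notin D}y'(j,\sigma_j)$, where
$$y'(j,b)=\frac{\beta_j}{\sqrt{|D|}}\sum_{a\in A}Y_{ab},\qquad\beta_j=\frac1{\sqrt{|D|}}\sum_i\phi_{ij}.$$
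Note that $\|\beta\|\le\|\phi\|_F$.

Now condition instead on the restriction of $\sigma$ to $D$, and apply Lemma 4.3 to $y'$. Again $\nu\lesssim\|\phi\|_F^2$. The trimmed terms contribute at most $\|\phi\|_F\Delta(\theta')^{1/2}$, where every row of $\theta'$ is $\mathbf 1_D/\sqrt{|D|}$ and we use $Z=Y^T$. The new mean has absolute value at most
$$CN^{-1}\|\phi\|_F\,|\mathbf 1_A^TY\mathbf 1_{A^c}|.$$

It remains to show that $|\mathbf 1_A^TY\mathbf 1_{A^c}|\lesssim N\sqrt q$ for almost all keys. For $q>N$ this follows from (1), so let $q\le N$. Put $\chi=2\mathbf 1_A-\mathbf 1$. Since $Y\mathbf 1=0$,
$$\mathbf 1_A^TY\mathbf 1_{A^c}=-\tfrac14\big(\mathbf 1^TY\chi+\chi^TY\chi\big).$$
If $\chi$ consists of independent signs, the inequalities of Hoeffding and Hanson–Wright [13, Theorem 6.2.1] give
$$|\mathbf 1^TY\chi|\le C\sqrt{qN}\,\|Y\|,\qquad|\chi^TY\chi-\operatorname{tr}Y|\le C\big(\sqrt q\,\|Y\|_F+q\|Y\|\big)$$
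except with probability $4e^{-q}$. By (1), both bounds are $\lesssim N\sqrt q$. Conditioning on $|A|=\lfloor N/2\rfloor$ multiplies the failure probability by at most $N+1$. This proves the bound with $\|\phi\|_F^2$.

We now pass to $V_g$, for a general $\phi$. Let $R$ index the $\min(N,\lfloor qL\rfloor)$ rows of largest norm. By Cauchy–Schwarz, these rows contribute at most $(3V_g\Delta(\theta))^{1/2}$ to $|F_g|$, where $\theta$ is the normalization of $\phi$. If other rows remain, let $\phi'$ be $\phi$ with the rows in $R$ set to zero. We apply the bound already proved to $\phi'$, so it suffices to show that $\|\phi'\|_F^2\le2V_g$.

Let $x=\min_{i\in R}\|\phi_i\|^2$, let $x_i=\min(\|\phi_i\|^2,x)$, and let $\Sigma=\sum_ix_i$. Then $\Sigma\ge\|\phi'\|_F^2$ and $\Sigma\ge|R|x$. By (4), almost all keys satisfy
$$V_g\ge\sum_ix_ig(\sigma_i)\ge\Sigma-C\sqrt{qx\Sigma}\ge\Sigma\big(1-C\sqrt{q/|R|}\big)\ge\Sigma/2.$$
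We let $\Theta$ consist of all the normalized matrices used above. ■

**Lemma 4.5.** *For each normalized $\theta$, almost all keys satisfy $\Delta(\theta)\lesssim q+\Gamma(\theta)$.*

*Proof.* Fix $Z\in\mathcal Z$ and a partial key $w$ whose domain $I$ has at most $qL$ elements. Fix also a vector $x$ in a $\frac12$-net, of size at most $5^{|I|}$, of the unit sphere of $\mathbb R^I$. There are at most $e^{3qL^2}$ choices in all. Put
$$y(j,b)=\sum_{i\in I}x_i\theta_{ij}Z_{w_ib}.$$
By (1), and because $|\sum_j\theta_{ij}|\le\sqrt N$,
$$\frac1N\sum_{j,b}y(j,b)^2\le\frac{\|Z\|^2}N\sum_{i,j}x_i^2\theta_{ij}^2\lesssim1,\qquad\frac1N\Big|\sum_{j,b}y(j,b)\Big|\lesssim\sum_i|x_i|\lesssim\sqrt q.$$

Apply Lemma 4.3 with $4qL^2$ in place of $q$, and take a union bound. For almost all keys and every choice of $(Z,w,x)$, there is a set $J$ with $|J|\le h$ and $|\sum_{j\notin J}y(j,\sigma_j)|\lesssim\sqrt q$.

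In particular we may take $w$ to be the restriction of $\sigma$ to $I$. Then $|\sum_{j\in J}y(j,\sigma_j)|\le\Gamma(\theta)^{1/2}$, so
$$\sum_{i\in I}x_i\sum_j\theta_{ij}Z_{\sigma_i\sigma_j}\lesssim\sqrt q+\Gamma(\theta)^{1/2}.$$
The norm of a vector is at most twice its largest inner product with a point of the net, and the lemma follows. ■

### 4.3 Constructing the Lists

*Proof of Theorem 4.2.* Let $\theta\in\Theta$ and $Z\in\mathcal Z$, and let $u$ be a partial key with domain $J_0$. Define the set of guesses
$$U(\theta,Z,u)=\Big\{(i,a):\Big(\sum_{j\in J_0}\theta_{ij}Z_{au_j}\Big)^2>L^2\sum_{j\in J_0}\theta_{ij}^2\Big\}.$$
Fix $i$, and let $A$ be the set of $a$ with $(i,a)\in U(\theta,Z,u)$. Summing the defining inequality over $A$ gives
$$L^2|A|\le\|Z_{A\times u(J_0)}\|^2\le9C_0L(|A|+|u|).$$
Hence $|A|\le|u|$.

Let $\mathcal L_r$ consist of the partial keys of size $r$ that are contained in some $U(\theta,Z,u)$ with $|u|\le d:=20rN^{-4\gamma}$. For $r\ge N^\gamma$ there are at most $2^r$ pairs $(\theta,Z)$, and at most $(N^2+1)^d\le2^r$ choices of $u$. Therefore
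$$|\mathcal L_r|\le4^r\binom Nrd^r\le\big(80eN^{1-4\gamma}\big)^r\le N^{(1-3\gamma)r}.$$

Now let $\sigma$ satisfy the conclusion of Lemma 4.4, and that of Lemma 4.5 for every $\theta\in\Theta$. Suppose that $\sigma$ is not $kqN^{9\gamma}$-good. Then $\Gamma(\theta)\ge khN^{8\gamma}$ for some $\theta\in\Theta$. Choose $Z,I,J$ attaining this maximum, and put $x_i=\sum_{j\in J}\theta_{ij}Z_{\sigma_i\sigma_j}$ for $i\in I$.

Order the $x_i^2$ by size and compare with the harmonic series. For some $1\le r'\le qL$, we find $r'$ rows with
$$x_i^2\ge\frac{khN^{8\gamma}}{2Lr'}.$$
Since $x_i^2\le36h$, we have $r'\ge kN^{8\gamma}/(72L)$.

Form $J_0$ by keeping each element of $J$ independently with probability $\rho=r'/(hN^{4\gamma})$. Let $u$ be the restriction of $\sigma$ to $J_0$. For each of our $r'$ rows, the sum $\sum_{j\in J_0}\theta_{ij}Z_{\sigma_i\sigma_j}$ has mean $\rho x_i$ and variance at most $36\rho$, while $\rho x_i^2\ge N^{4\gamma}/(2L)$. By the inequalities of Chebyshev and Markov, with probability at least $0.8$,
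$$\Big(\sum_{j\in J_0}\theta_{ij}Z_{\sigma_i\sigma_j}\Big)^2\ge\frac{\rho^2x_i^2}4>10\rho L^2\ge L^2\sum_{j\in J_0}\theta_{ij}^2.$$
In that case $(i,\sigma_i)\in U(\theta,Z,u)$.

At least half of the $r'$ rows therefore succeed with probability at least $0.6$. Also $|J_0|\le10\rho h$ with probability at least $0.9$. Choose $J_0$ for which both hold, and put $r=\lceil r'/2\rceil$. Then $|u|\le20rN^{-4\gamma}$, so $\sigma$ extends a member of $\mathcal L_r$, and $kN^\gamma\le r\le qL$. ■

## 5 The Lower Bounds

Let $\mathbb P_0$ be the law of the key and ciphertext when the first plaintext letter is uniform. The stationary probabilities are $(1+o(1))/N$. So under $\mathbb P$, the joint law of the key and any window of consecutive symbols is at most $(1+o(1))\mathbb P_0$.

### 5.1 Comparison with a Uniform String

We show that a $B$-bit event cannot be much more likely for the ciphertext than for a uniform string, even after conditioning on part of the key.

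**Theorem 5.1.** *Let the alphabet be typical and let $nB\le N^{2-12\gamma}$. For every integer $1\le k\le BN^\gamma$, every partial key $w$ of size at most $k$, and every $B$-bit event $E$,*
$$\mathbb P_0(E\mid w\subset\sigma)\le e^{kN^{-\gamma}}\,\mathbb Q(E)^{1-\gamma}+N^{-3k}. \tag{5}$$

The proof is a downward induction on $k$. If (5) failed, Theorem 4.2 would let the attack produce a short list containing a much larger piece of the key. The next lemma shows that (5) for the larger size forbids this.

**Lemma 5.2.** *Suppose that (5) holds for $k=r$, for all $w$ and $E$. Let $E_w$ be $B$-bit events indexed by the partial keys of size $r$, such that no string lies in more than $N^{(1-3\gamma)r}$ of them. Then*
$$\mathbb P_0(E_w\text{ occurs for some }w\subset\sigma)\le N^{-\gamma r/2}.$$

*Proof.* There are at most $N^{2r}$ events, and $\sum_w\mathbb Q(E_w)\le N^{(1-3\gamma)r}$. Hölder's inequality gives $\sum_w\mathbb Q(E_w)^{1-\gamma}\le N^{(1-\gamma)r}$. By (2) and (5), the probability is at most
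$$(e/N)^r\big(e^rN^{(1-\gamma)r}+N^{-r}\big)\le N^{-\gamma r/2}.\qquad■$$

*Proof of Theorem 5.1.* Fix $k$, $w$ and $E$, and assume (5) for all larger values of $k$ in the stated range.

**Step 1: a potential.** Put $\alpha=1-\gamma$. Choose $z_*>1$ such that $9z^\alpha\le\alpha(z-1)$ for $z\ge z_*$. By Taylor expansion at $1$ and strict concavity, there is $\kappa>0$ such that
$$z^\alpha\le1+\alpha(z-1)-\kappa(z^\alpha-1)^2\qquad\text{for }0\le z\le z_*.$$
Both constants depend only on $\gamma$. For $z\le z_*$ put $\lambda(z)=1$ and $\psi(z)=z^\alpha-1$. For $z>z_*$ put $\lambda(z)=3$ and $\psi(z)=0$. Checking the two ranges separately gives, for $z\ge0$ and $-1\le x\le2$,
$$(1+x)\lambda(z)z^\alpha\le1+x+\alpha(z-1)+x\psi(z)-\kappa\psi(z)^2, \tag{6}$$
$$(1+x)\lambda(z)z^\alpha\le3\big(1+\alpha(z-1)\big). \tag{7}$$

Let $f_t$ be the probability that the attack, started from state $v_t$ at time $t$ and fed uniform letters, ends in $\mathcal V$. Then $f_0=\mathbb Q(E)$ and $f_n=\mathbf 1_E$. Put $z_t=f_t/f_{t-1}$, with $z_0=1$ and $0/0=1$, and define
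$$\Phi_t=\lambda(z_t)f_t^\alpha\in[0,3].$$
The factor $\lambda$ pays for the step that follows a large jump of $f_t$.

**Step 2: the drift.** Fix $1\le t<n$ and a state $v$. When $v_{t-1}=v$, $c_t=i$ and $c_{t+1}=j$, write $z(i)$ for $z_t$ and $z(i,j)$ for $z_{t+1}$. The average of $z(i,j)$ over $j$ is $1$. Define
$$\omega_i=z(i)^\alpha\,\mathbf 1\{z(i)\le z_*\},\qquad\phi^{t,v}_{ij}=\omega_i\,\psi(z(i,j)).$$
The matrix $\phi^{t,v}$ does not depend on the key.

Given $\sigma$ and the text up to $c_t=i$, the next letter is $j$ with probability $(1+X_{\sigma_i\sigma_j})/N$. Take $x=X_{\sigma_i\sigma_j}$ and $z=z(i,j)$. Average (6) over $j$ if $z(i)\le z_*$, and average (7) otherwise. In both cases,
$$\mathbb E_0[\Phi_{t+1}-\Phi_t\mid\sigma,c_1,\dots,c_t]\le\frac{f_{t-1}^\alpha\,\omega_i}N\sum_j\Big(X_{\sigma_i\sigma_j}\psi(z(i,j))-\kappa\psi(z(i,j))^2\Big).$$

Given $\sigma$ and $c_1,\dots,c_{t-1}$, we have $c_t=i$ with probability $g(\sigma_i)/N$, for some $g\in\mathcal G$. Since $\omega_i\le z_*$, averaging over $i$ gives
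$$\mathbb E_0[\Phi_{t+1}-\Phi_t\mid\sigma,c_1,\dots,c_{t-1}]\le\frac{f_{t-1}^\alpha}{N^2}\Big(F_g-\frac\kappa{z_*}V_g\Big), \tag{8}$$
where $F_g$ and $V_g$ are computed from $\phi^{t,v_{t-1}}$.

Put $q=(B+k)L^2$ and $\Lambda=kqN^{9\gamma}$. Call time $t$ *bad* if $\sigma$ is not $\Lambda$-good for $\phi^{t,v_{t-1}}$. If $t$ is not bad, then $F_g\le\sqrt{\Lambda V_g}$, and the right side of (8) is at most $\eta\Phi_{t-1}$, where
$$\eta=\frac{z_*\Lambda}{4\kappa N^2}.$$
Since $\Lambda\le2kBL^2N^{10\gamma}$ and $nB\le N^{2-12\gamma}$, we have $n\eta\le kN^{-\gamma}$.

**Step 3: bad times are rare.** Apply Theorem 4.2 to each matrix $\phi^{t,v}$, and call its lists $\mathcal L_r^{t,v}$. The keys that are exceptional for some $(t,v)$ have probability at most $n2^Be^{-q/2}\le N^{-10k}$. For any other key, if $t$ is bad, then $\sigma$ extends a member of $\mathcal L_r^{t,v_{t-1}}$ for some $r$ with
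$$kN^\gamma\le r\le(B+k)L^3.$$

If $k>B$ there is no such $r$, which starts the induction. If $k\le B$, every such $r$ satisfies $k<r\le BN^\gamma$, so (5) holds for $r$. For each partial key $w'$ of size $r$, the event $\{w'\in\mathcal L_r^{t,v_{t-1}}\}$ is a $B$-bit event, as we see by freezing the state at time $t-1$. No string lies in more than $N^{(1-3\gamma)r}$ of these events. Lemma 5.2 gives
$$\mathbb P_0(t\text{ is bad})\le N^{-10k}+\sum_{r\ge kN^\gamma}N^{-\gamma r/2}\le2N^{-10k}.$$
By (2), it follows that $\mathbb P_0(t\text{ is bad}\mid w\subset\sigma)\le2N^{-9k}$.

**Step 4: summing the drift.** Let $y_t=\mathbb E_0[\Phi_t\mid w\subset\sigma]$. The first letter is uniform, so (6) with $x=0$ gives $y_1\le y_0=\mathbb Q(E)^\alpha$. Steps 2 and 3 give
$$y_{t+1}\le y_t+\eta y_{t-1}+6N^{-9k}.$$
Therefore
$$\mathbb P_0(E\mid w\subset\sigma)\le y_n\le e^{n\eta}\big(\mathbb Q(E)^\alpha+6nN^{-9k}\big).$$
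Since $n\eta\le kN^{-\gamma}$ and $n\le N^2$, this implies (5). ■

### 5.2 Short Texts

**Theorem 5.3.** *Fix $\epsilon>0$. Let the alphabet be typical and let $nB\le N^{2-\epsilon}$. Then, uniformly as $N\to\infty$:*

1. *every $B$-bit event $E$ satisfies $|\mathbb P(E)-\mathbb Q(E)|=o(1)$;*
2. *the first guess printed by a $B$-bit attack is correct with probability at most $N^{-1+o(1)}$.*

*Proof.* Take any $0<\gamma<\min(\epsilon/13,1/20)$. Theorem 5.1, with $k=1$ and $w$ empty, gives
$$\mathbb P(E)\le\mathbb Q(E)^{1-\gamma}+o(1)\le\mathbb Q(E)+\gamma+o(1).$$
The same holds for the complement of $E$. Since $\gamma$ is arbitrarily small, part 1 follows.

Let $E_{ia}$ be the event that the first guess is $(i,a)$. These are disjoint $(B+2)$-bit events. By Theorem 5.1 and Hölder's inequality, the first guess is correct with probability at most
$$\frac2N\sum_{i,a}\big(e\,\mathbb Q(E_{ia})^{1-\gamma}+N^{-3}\big)\le CN^{2\gamma-1}.$$
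This proves part 2. ■

### 5.3 Long Texts

**Theorem 5.4.** *Fix $\epsilon>0$ and let the alphabet be typical. With probability $1-o(1)$, uniformly in $B$ and $n$, a $B$-bit attack on a text of length $n$ prints at most*
$$N^\epsilon\Big(B+\frac{nB^2}{N^2}\Big)$$
*correct guesses.*

*Proof.* We may assume that this bound is less than $N$. Then $\epsilon<1$, $B<N^{1-\epsilon}$ and $n<N^3$. Put
$$\gamma=\epsilon/21,\qquad r=\lceil BN^{4\gamma}\rceil,\qquad n_0=\lfloor N^{2-12\gamma}/r\rfloor\ge1.$$
Cut the text into $\lceil n/n_0\rceil$ windows of length at most $n_0$.

Fix a window and a state that the attack can reach at its start. For a partial key $w$ of size $r$, let $E_w$ be the event that the attack, run on this window from this state, prints every pair in $w$. We can recognize $E_w$ by adding a counter, so it is an $r$-bit event. A run prints at most $N$ guesses, so a string lies in at most $\binom Nr\le N^{(1-3\gamma)r}$ of these events.

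Apply Theorem 5.1 and Lemma 5.2 with memory $r$. The run prints $r$ or more correct guesses with probability at most $2N^{-\gamma r/2}$. There are at most $N^32^B$ choices of window and state, and $N^32^BN^{-\gamma r/2}\to0$. So with probability $1-o(1)$ every window yields fewer than $r$ correct guesses. The total is then at most
$$r\Big(1+\frac n{n_0}\Big)\le2BN^{4\gamma}+8nB^2N^{20\gamma-2},$$
which gives the claim. ■

We can now prove the main result.

*Proof of Theorem 1.2.* The upper bound is Theorem 3.1. For the lower bound, Lemma 2.2 lets us assume that the alphabet is typical. Write $n^*=n^*(B,K)$. Part 2 of Theorem 5.3 gives $n^*B>N^{2-\epsilon}$, that is, $B<N^\epsilon n^*B^2/N^2$. Theorem 5.4 gives $K\le N^\epsilon(B+n^*B^2/N^2)$. Hence
$$B+K\le3N^{2\epsilon}\,\frac{n^*B^2}{N^2}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ■

## 6 Conclusion

We have found the tradeoff between memory and text length for one-pass attacks on random digram alphabets, up to a factor $N^{o(1)}$. For $\ln^4N\le B\le N$, the first letter costs $N^2/B$ symbols and the whole key costs $N^3/B^2$. Digrams remain useful with polylogarithmic memory, but decoding from nearly linear text requires nearly linear memory.

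Several questions remain open. We do not know whether the factor $N^{-\epsilon}$ in the lower bound can be replaced by a power of $1/\ln N$, or what happens with several passes over the text. For a random $m$-gram table with $m\ge3$, the attack of Section 3 suggests the lengths $N^m/B^{m-1}$ and $N^{m+1}/B^m$. Proving these optimal would show that $m=2$ is the easiest case among $m\ge2$ for an attacker with little memory. Finally, the letters in our model are almost equally frequent, so the lower bounds do not apply directly to natural languages.
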